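# Last-Iterate Convergence of Collaborative Sample Selection with an Explicit Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust collaborative autoencoders (RCA) detect anomalies by training each of two networks on the samples for which the other has the smallest loss. The convergence theorem for RCA treats one self-selecting network and bounds its best iterate by an unknown gradient bias. We strengthen this theorem under weaker assumptions. For non-convex losses, its bound holds almost surely for the last iterate, and the unknown bias can be replaced by an explicit floor. With anomaly ratio $\epsilon<1/3$, batch size $k$ and RCA's selection rate, the gradient norm of the clean loss $F$ is asymptotically at most $\sqrt{8\epsilon LF}+\frac G2\sqrt{\epsilon/k}$. Here $L$ is the smoothness constant and $G$ bounds the gradients of the anomalies. We then prove the same floor for the exchange of samples among any number of networks. The exchange needs no modification for convex losses. For non-convex losses, it suffices to couple the networks more strongly than the negative curvature. Explicit instances show that this coupling threshold and the leading constant of our general bound are exact, and that an uncoupled non-convex exchange can be worse than no selection at all.

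## 1 Introduction

An autoencoder trained on contaminated data may learn to reconstruct the anomalies it is meant to expose. The RCA framework (Anonymous) counters this by discarding the largest reconstruction errors in every mini-batch. As in co-teaching (Han et al., 2018), two networks make this selection and each is updated on the other's choice.

The main theorem of the RCA paper, its Theorem 1, concerns smooth non-convex losses with bounded gradients and a bounded clean objective. Let $C$ be the largest squared distance, along the trajectory, between the clean gradient and the expected selected gradient. The theorem shows that the smallest squared clean gradient among the first $T$ iterates is asymptotically at most $C$. Three questions remain. The constant $C$ is not estimated, and one poor selection early in training can make it large. Only some unidentified iterate is known to be good. Moreover, the analyzed network selects for itself, so the exchange that defines RCA is not covered.

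Our approach rests on the *selection regret*, which is the extra loss a network incurs on the samples it is given, compared with those it would have chosen. Regret limits how much the exchange can disturb descent. It also appears with the opposite sign in the evolution of the distance between the networks. Adding the two relations gives a Lyapunov function for collaborative training.

This leads to four contributions. First, we upgrade the RCA theorem to the last iterate and give an explicit floor in place of $C$ (Theorem 1), together with a finite-time bound for every selection rule (Theorem 2). Second, we prove convergence of the exchange for $M\ge2$ networks (Theorem 3). Third, we give conditions under which the uncoupled exchange identifies every anomaly, with no convexity required of any individual loss (Theorem 4). Finally, we show that each term of the floor, and the condition on the coupling, is needed.

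## 2 Related Work

Small-loss selection by a single model has been analyzed mainly under convexity or a statistical model. Shen & Sanghavi (2019) treat iterative trimming in generalized linear models, and Shah et al. (2020) keep the smallest convex loss of each batch. The closest recent work is by Haddock et al. (2026). They prove linear convergence of quantile filtering for convex clean losses whose large subsets are strongly convex, when each batch discards more samples than there are outliers in the whole data set. They treat smaller batches under further probabilistic assumptions. Like them, we bound the gradient of a retained outlier through its loss. Generic analyses of biased SGD (Ajalloeian & Stich, 2020) cover non-convex losses but take a bias bound as given. For robust mean estimation, Zhu et al. (2020) show that stationary points of a trimmed objective have approximation ratio $((1-\epsilon)/(1-3\epsilon))^2$. The same constant appears below as $1/c^2$.

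Much less is known about the exchange. Han et al. (2018) left guarantees for co-teaching as future work. Yu et al. (2019) observed that the two networks drift to a consensus, which reduces the method to self-selection. Gui et al. (2021) justify the small-loss criterion under label noise. To our knowledge, neither consensus nor convergence to stationary points has been proved for the exchange. Among our tools, the expected objective of rank-based selection appears in Shah et al. (2020) and Kawaguchi & Lu (2020). We use a Moreau envelope as a potential following Davis & Drusvyatskiy (2019), with an upper envelope in place of their lower one. The optional coupling is a form of elastic averaging (Zhang et al., 2015).

## 3 Methodology

Let $f_1,\dots,f_n:\mathbb R^d\to[0,\infty)$ be the reconstruction losses. An unknown set $\mathcal O$ of $\epsilon n<n$ samples is anomalous. The clean loss is

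$$F(w)=\frac1N\sum_{i\notin\mathcal O}f_i(w),\qquad N=(1-\epsilon)n.$$

Each step draws a uniform $k$-subset $B$ of the samples and discards $q<k$ of them. We write $\alpha=q/k$. The final selection rate of RCA corresponds to $\alpha=\epsilon$. Let $S_w(B)$ consist of the $k-q$ samples of $B$ with the smallest losses at $w$, with ties broken by index.

**Algorithm 1: Collaborative Sample Selection**

> **Input:** initial points $w_0^1,\dots,w_0^M$ with $M\ge2$, coupling $\lambda\ge0$, step sizes $\eta_t>0$.
>
> For $t=0,1,\dots$:
> 1. Each network $a$ picks a peer $a'\ne a$ uniformly at random.
> 2. Draw $B_t$ and set $g_t^a=\frac1k\sum_{i\in S_{w_t^{a'}}(B_t)}\nabla f_i(w_t^a)$.
> 3. Set $h_t^a=\lambda(w_t^a-\bar w_t)$, where $\bar w_t=\frac1M\sum_a w_t^a$.
> 4. Update $w_{t+1}^a=w_t^a-\eta_t(g_t^a+h_t^a)$.

For $M=2$ and $\lambda=0$, this is the RCA training loop with a fixed selection rate, SGD steps and no dropout.

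### 3.1 Sample Selection

A *rule* $S$ assigns to each batch $B$ a subset $S(B)\subseteq B$ of size $k-q$. There are finitely many rules, and a *mixed rule* is a probability distribution over them. For a rule or a mixed rule, define

$$F_S(w)=\mathbb E\Big[\frac1k\sum_{i\in S(B)}f_i(w)\Big],\qquad \hat F(w)=\min_SF_S(w),\qquad R(S,w)=F_S(w)-\hat F(w).$$

The minimum is attained by $S_w$, so $\hat F$ is the selection objective of the RCA paper divided by $k$. We call $R\ge0$ the *regret*. Unlike $C$, it has an unbiased estimate that needs no labels, namely the same difference of losses computed on the current batch.

We first study one network that follows arbitrary rules:

$$w_{t+1}=w_t-\eta_t(g_t+h_t),\qquad g_t=\frac1k\sum_{i\in S_t(B_t)}\nabla f_i(w_t).\tag{1}$$

The rule $S_t$ and the vector $h_t$ may depend on the past, and $B_t$ is drawn independently afterwards. Put $R_t=R(S_t,w_t)$. *Self-selection* means $S_t=S_{w_t}$ and $h_t=0$, so that $R_t=0$.

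The following assumptions hold throughout.

**Assumption 1 (Individual Smoothness)** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Anomaly Gradients)** *$\|\nabla f_j(w)\|\le G$ for all $j\in\mathcal O$ and all $w$.*

We need no bound on the clean gradients or on the clean objective. Steps are called *diminishing* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. With $X=|B\cap\mathcal O|$, define

$$\gamma=\frac{\alpha}{1-\epsilon},\qquad c=(1-2\gamma)_+,\qquad b=\frac{\mathbb E(X-q)_+}{k}.$$

The objective $\hat F$ need not be differentiable where losses tie. We call $(w_t)$ *asymptotically stationary* if there are points $z_t$ and mixed rules $S_t^*$ such that

$$\|z_t-w_t\|\to0,\qquad R(S_t^*,z_t)=0,\qquad \nabla F_{S_t^*}(z_t)\to0.$$

This is the usual notion of approaching Clarke stationarity for $\hat F$.

**Theorem 1** *Consider (1) with diminishing steps.*

*(a) Almost surely on the event $\sum_t\eta_t(R_t+\|h_t\|^2)<\infty$, the sequence $(w_t)$ is asymptotically stationary and*

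$$\limsup_{t\to\infty}\Big(\|\nabla F(w_t)\|-\sqrt{2(1-c^2)LF(w_t)}\Big)\le\frac{c\,Gb}{1-\epsilon}.\tag{2}$$

*(b) Under self-selection that event is certain. Moreover, almost surely, for every $\theta>0$,*

$$\limsup_{t\to\infty}\|\nabla F(w_t)\|\le\limsup_{t\to\infty}\|\nabla F(w_t)-\theta\nabla F_{S_t}(w_t)\|.\tag{3}$$

*The same statements hold if $g_t$ is replaced by its conditional mean $\nabla F_{S_t}(w_t)$.*

**Remark 1** The RCA paper works with the sum $NF$. Taking $\theta=k/N$ in (3) gives $\limsup_t\|N\nabla F(w_t)\|^2\le C$, which implies its Theorem 1. The best iterate is replaced by the last one, and the largest bias by the limiting bias.

**Remark 2** Bound (2) involves no unknown bias. If $\alpha=\epsilon<1/3$, then $1-c^2\le4\epsilon$, $c\le1-\epsilon$, and $b=\mathbb E|X-\epsilon k|/(2k)\le\frac12\sqrt{\epsilon/k}$. This gives the floor quoted in the abstract. If $\alpha>\epsilon$, then $b\le\mathbb P(X>q)\le e^{-2k(\alpha-\epsilon)^2}$ (Hoeffding, 1963), so overestimating the anomaly ratio makes the dependence on $G$ exponentially small.

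If $q\ge\epsilon n$, then $b=0$. Suppose in addition that the late iterates satisfy $\|\nabla F\|^2\ge2\mu F$ with $\mu>(1-c^2)L$. Then (2) forces $F(w_t)\to0$, however large $C$ is.

The next result allows any amount of regret. In particular, it applies to uncoupled RCA with arbitrary non-convex losses.

**Theorem 2** *Consider (1) with $h_t=0$ and constant step $\eta$. Let $\tau$ be an independent uniform index in $\{0,\dots,T-1\}$, and put $Q=2L\,\mathbb EF(w_\tau)+\epsilon G^2$. Then*

$$\sqrt{\mathbb E\|\nabla F(w_\tau)\|^2}\le\sqrt{2(1-c^2)L\,\mathbb EF(w_\tau)}+\frac{c}{1-\epsilon}\Big(Gb+\sqrt{2\alpha L\,\mathbb ER_\tau}\Big)+\sqrt{\frac{c}{1-\epsilon}\Big(\frac{\mathbb EF(w_0)}{\eta T}+\frac{L\eta Q}2\Big)}.$$

### 3.2 Sample Exchange

It remains to control the regret created by the exchange. For Algorithm 1, define

$$D_t=\frac1M\sum_a\|w_t^a-\bar w_t\|^2,\qquad \bar R_t=\frac1{M(M-1)}\sum_{a\ne a'}R(S_{w_t^{a'}},w_t^a).$$

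Let $\rho\in\mathbb R$ be such that $F_S+\frac\rho2\|\cdot\|^2$ is convex for every rule $S$. One can always take $\rho=L$. For convex losses one can take $\rho=0$. We write $\mathbb E_t$ for expectation given the past.

**Theorem 3** *Algorithm 1 satisfies*

$$\mathbb E_tD_{t+1}\le D_t-2\eta_t\Big(\frac{\bar R_t}M+(\lambda-\rho)D_t\Big)+\frac{\eta_t^2}M\sum_a\mathbb E_t\|g_t^a+h_t^a\|^2.\tag{4}$$

*Suppose the steps are diminishing, and either $\lambda>\rho$ or $\lambda=\rho=0$. Then, from any initial points, almost surely:*

1. *$\sum_t\eta_t\bar R_t<\infty$;*
2. *every network is asymptotically stationary and satisfies (2);*
3. *$D_t\to0$ if $\lambda>\rho$.*

**Remark 3** By (4), disagreement about the samples pulls the networks together. Under the stated conditions, this proves the consensus effect observed by Yu et al. (2019).

There is also a rate. For $\lambda=\rho=0$ and a constant step, summing (4) and using (6) below gives

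$$\mathbb E\bar R_\tau\le\frac M2\Big(\frac{D_0}{\eta T}+\eta Q\Big),$$

where $Q$ refers to a uniformly chosen network. Apply Theorem 2 to that network with $\eta\propto T^{-1/2}$. As long as $Q$ stays bounded, the floor is approached at rate $O(T^{-1/4})$, the usual rate of SGD in gradient norm.

We now turn to the detection of anomalies.

**Theorem 4** *Let $F$ be $\mu$-strongly convex with minimizer $w^*$. Let $\delta\ge0$ satisfy $f_i(w^*)\le L\delta^2/2$ for all $i\notin\mathcal O$. Suppose that*

$$m:=(1-\epsilon)\mu-(\alpha+\epsilon)L>0,\qquad\text{and put}\qquad r=\frac{(\alpha+\epsilon)L\delta+Gb}{m}.$$

*Run Algorithm 1 with $\lambda=0$ and diminishing steps. Almost surely, $D_t\to0$ and $\limsup_t\|w_t^a-w^*\|\le r$ for every $a$. If also $f_j(w^*)>\frac L2(\delta+2r)^2$ for all $j\in\mathcal O$, then for all large $t$ every network gives every anomaly a larger loss than every clean sample.*

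**Remark 4** The correctness theorem of the RCA paper treats one network, requires every loss to be strongly convex, and assumes that $C$ is small. Theorem 4 treats the exchange and uses the explicit condition $m>0$ instead. When $\delta=b=0$, all networks converge exactly to $w^*$.

All proofs are in the Appendix.

## 4 Worst-Case Instances

### 4.1 Results on the Error Floor

Both terms of (2) are needed. We normalize $L=G=1$, since other values follow by rescaling.

**Proposition 1** *Let $k=n$ and $0<\alpha=\epsilon<1/3$. There is an instance with a point that is fixed under self-selection, and under Algorithm 1 when all networks start there, at which $\|\nabla F\|=\sqrt{2(1-c^2)LF}>0$.*

**Proposition 2** *For any $n,k,q,\epsilon$, there is an instance on which (1), with arbitrary rules, $h_t=0$ and diminishing steps $\eta_t\le1/2$, almost surely satisfies*

$$\liminf_{t\to\infty}\Big(\|\nabla F(w_t)\|-\sqrt{2(1-c^2)LF(w_t)}\Big)\ge\big(1-\sqrt{1-c^2}\big)Gb.$$

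Thus the first constant in (2) is attained, and the second is optimal up to a factor that tends to one as $\alpha,\epsilon\to0$.

### 4.2 Results on the Exchange

In this subsection $M=2$, and the steps are diminishing with $\eta_t\le1$.

**Proposition 3** *Let $k=n$, $0<\alpha=\epsilon\le1/32$ with $\epsilon n$ even, and $\lambda=0$. There is an instance with convex clean losses, and an open set of initial pairs, for which $\|\nabla F\|$ at either network has the following limit.*

| Self-selection | No selection | Exchange |
|---|---|---|
| $0$ | $\epsilon/(2-2\epsilon)$ | $\epsilon/(2-3\epsilon)$ |

*Here $b=0$. The limit of the exchange is a fixed point for every step size, and it satisfies*

$$\|\nabla F\|-\sqrt{2(1-c^2)LF}\ge\tfrac17\sqrt{2\alpha LR}>0.$$

So the regret term of Theorem 2 is sharp up to a constant, and (2) is false for the uncoupled exchange in general. The next instance locates the required coupling exactly.

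**Proposition 4** *For every $0\le\lambda<\rho$, there is an instance with curvature parameter $\rho$ on which Algorithm 1 has a fixed point with $D>0$ and $\bar R>0$. Neither network is asymptotically stationary there.*

The last instance shows why $\hat F$ cannot serve as the potential, and why mixed rules enter the definition of stationarity.

**Proposition 5** *There are convex quadratic losses and initial points for which the uncoupled exchange converges to a strict local maximum of $\hat F$.*

## 5 Conclusion

The convergence theorem of RCA holds for the last iterate and admits an explicit floor. The same floor holds for the exchange among any number of networks when the losses are convex or the coupling exceeds the negative curvature. Without these conditions, the floor gains a regret term that can be measured during training and cannot be removed. Our analysis does not cover Adam, dropout or generalization to unseen data, where collaboration may bring benefits that a worst-case training guarantee does not capture.

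## References

Anonymous. Unsupervised anomaly detection by robust collaborative autoencoders. Manuscript under double-blind review.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

X.-J. Gui, W. Wang, and Z.-H. Tian. Towards understanding deep learning from noisy labels with small-loss criterion. arXiv:2106.09291, 2021.

J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

B. Han, Q. Yao, X. Yu, G. Niu, M. Xu, W. Hu, I. Tsang, and M. Sugiyama. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.

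W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

K. Kawaguchi and H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. *AISTATS*, 2020.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

X. Yu, B. Han, J. Yao, G. Niu, I. Tsang, and M. Sugiyama. How does disagreement help generalization against label corruption? *ICML*, 2019.

S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

B. Zhu, J. Jiao, and J. Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.

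## A Appendix

### A.1 Preliminaries

Let $f\ge0$ be $L$-smooth. Evaluating $f$ at $w-\nabla f(w)/L$ gives the standard bound

$$\|\nabla f(w)\|\le\sqrt{2Lf(w)}.\tag{5}$$

It follows that $\sqrt{2Lf}$ is $L$-Lipschitz, by differentiating $\sqrt{2Lf+\zeta}$ and letting $\zeta\downarrow0$. These facts apply to $f_i$, $F$ and $F_S$. We write $r_i=\sqrt{2Lf_i}$.

For $g=\frac1k\sum_{i\in S(B)}\nabla f_i(w)$, Cauchy–Schwarz gives $\|g\|^2\le\frac1k\sum_{i\in S(B)}\|\nabla f_i(w)\|^2$. Hence, for any rule $S$,

$$\mathbb E\|g\|^2\le2LF_S(w),\qquad \mathbb E\|g\|^2\le2LF(w)+\epsilon G^2,\qquad \|g\|^2\le2L\tbinom nkF_S(w).\tag{6}$$

The last bound holds because each batch has probability $1/\binom nk$. By Jensen's inequality, all three also hold with $\nabla F_S(w)$ in place of $g$.

We use the following theorem of Robbins & Siegmund (1971). Let $V_t,x_t,y_t,u_t$ be nonnegative and adapted, with $\mathbb E_tV_{t+1}\le(1+x_t)V_t+y_t-u_t$. Then, almost surely on $\{\sum x_t<\infty,\ \sum y_t<\infty\}$, the sequence $V_t$ has a finite limit and $\sum u_t<\infty$.

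**Lemma 1** *Let $S$ be a mixed rule, and let $e$ be a unit vector with $\langle e,\nabla F(w)\rangle=\|\nabla F(w)\|$. Then*

$$\|\nabla F(w)\|\le\sqrt{2(1-c^2)LF(w)}+\frac c{1-\epsilon}\Big(\langle e,\nabla F_S(w)\rangle+Gb+\sqrt{2\alpha LR(S,w)}\Big).$$

*Proof.* If $c=0$, this is (5). So let $c=1-2\gamma>0$. All functions are evaluated at $w$.

Fix a batch and its selected subset. Let $kR_B$ be the selected total loss minus the least possible total loss of $k-q$ samples in $B$, so that $\mathbb ER_B=R(S,w)$. Let $\mathcal A$ be the retained anomalies and $\mathcal D$ the discarded clean samples. Then $|\mathcal A|=|\mathcal D|+X-q$. Choose $\mathcal A'\subseteq\mathcal A$ of size $\min(|\mathcal A|,|\mathcal D|)\le q$ and an injection $\pi:\mathcal A'\to\mathcal D$. Exactly $(X-q)_+$ retained anomalies lie outside $\mathcal A'$.

Swapping $j$ for $\pi(j)$ whenever $f_j>f_{\pi(j)}$ gives another admissible selection. Therefore

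$$\sum_{j\in\mathcal A'}(f_j-f_{\pi(j)})_+\le kR_B.\tag{7}$$

Since $r_j\le r_{\pi(j)}+\sqrt{2L(f_j-f_{\pi(j)})_+}$, Cauchy–Schwarz yields

$$\sum_{j\in\mathcal A}\|\nabla f_j\|\le\sum_{i\in\mathcal D}r_i+k\sqrt{2\alpha LR_B}+G(X-q)_+.$$

For clean $i$, put $x_i=\langle e,\nabla f_i\rangle$ and $d_i=\mathbb P(i\in\mathcal D\mid i\in B)$. Taking expectations and using Jensen's inequality,

$$\langle e,\nabla F_S\rangle+Gb+\sqrt{2\alpha LR(S,w)}\ge\frac1n\sum_{i\notin\mathcal O}\big((1-d_i)x_i-d_ir_i\big).\tag{8}$$

Draw a uniform clean index $I$. Set $(\xi,Y)=(-1,r_I)$ with probability $d_I$, and $(\xi,Y)=(1,x_I)$ otherwise. The right side of (8) equals $(1-\epsilon)\mathbb E[\xi Y]$. Since $|x_i|\le r_i$, we have $\mathbb EY\ge\|\nabla F\|$ and $\mathbb EY^2\le2LF$.

Also $\frac kn\sum_id_i=\mathbb E|\mathcal D|\le q$, so $\mathbb E\xi\ge1-2\gamma=c$. Thus $\mathbb E(1-c\xi)^2=1-2c\,\mathbb E\xi+c^2\le1-c^2$, and

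$$\|\nabla F\|\le\mathbb E[(1-c\xi)Y]+c\,\mathbb E[\xi Y]\le\sqrt{2(1-c^2)LF}+c\,\mathbb E[\xi Y].$$

Combining this with (8) proves the lemma. ∎

**Lemma 2** *Define $\Phi(w)=\max_z\{\hat F(z)-L\|z-w\|^2\}\ge\hat F(w)$. The maximizer $z(w)$ is unique, and:*

1. *$\nabla\Phi(w)=2L(z(w)-w)$, and $\nabla\Phi$ is $6L$-Lipschitz.*
2. *$\nabla\Phi(w)=\nabla F_{S^*}(z(w))$ for a mixed rule $S^*$ with $R(S^*,z(w))=0$.*
3. *Every rule $S$ satisfies $\langle\nabla\Phi(w),\nabla F_S(w)\rangle\ge\frac14\|\nabla\Phi(w)\|^2-2LR(S,w)$.*

*Proof.* The function $P(z)=L\|z\|^2-\hat F(z)$ is the maximum of the finitely many $L$-strongly convex functions $L\|z\|^2-F_S(z)$. Its convex conjugate $P^*$ therefore has a $1/L$-Lipschitz gradient. We have $\Phi(w)=P^*(2Lw)-L\|w\|^2$ and $z(w)=\nabla P^*(2Lw)$. So $z(\cdot)$ is $2$-Lipschitz, which gives part 1.

Write $z=z(w)$. Optimality gives

$$2Lw\in\partial P(z)=\operatorname{conv}\{2Lz-\nabla F_S(z):R(S,z)=0\},$$

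which is part 2.

For part 3, compare the maximizer $z$ with the candidate $w$:

$$\begin{aligned}L\|z-w\|^2&\le\hat F(z)-\hat F(w)\le F_S(z)-F_S(w)+R(S,w)\\&\le\langle\nabla F_S(w),z-w\rangle+\tfrac L2\|z-w\|^2+R(S,w).\end{aligned}$$

Multiply by $2L$ and rearrange. ∎

The next lemma is a standard crossing argument, as in Bertsekas & Tsitsiklis (2000).

**Lemma 3** *Let $a_t,s_t\ge0$, $\sum\eta_t=\infty$, $\sum\eta_ta_t^2<\infty$ and $\sum s_t<\infty$. If $|a_{t+1}-a_t|\le K\eta_t+s_t$ for a constant $K$, then $a_t\to0$.*

*Proof.* Clearly $\liminf a_t=0$. Suppose $\limsup a_t>2\zeta>0$. Then there are arbitrarily late intervals $[t_1,t_2)$ on which $a_t\ge\zeta$, with $a_{t_1}\ge2\zeta$ and $a_{t_2}<\zeta$. For each of them,

$$\zeta\le\sum_{t_1\le t<t_2}\big(K\eta_ta_t^2/\zeta^2+s_t\big).$$

The right side tends to zero as $t_1\to\infty$, a contradiction. ∎

### A.2 Proof of Theorem 1

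Write $\Phi_t=\Phi(w_t)$ and $a_t=\|\nabla\Phi(w_t)\|$. By Lemma 2,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta_t\big(\tfrac14a_t^2-2LR_t-a_t\|h_t\|\big)+3L\eta_t^2\,\mathbb E_t\|g_t+h_t\|^2.$$

We have $a_t\|h_t\|\le a_t^2/8+2\|h_t\|^2$. By (6), we also have $\mathbb E_t\|g_t\|^2\le2L(\Phi_t+R_t)$. Therefore

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\eta_t}8a_t^2+2\eta_t\big(LR_t+\|h_t\|^2\big)+6L\eta_t^2\big(2L\Phi_t+2LR_t+\|h_t\|^2\big).\tag{9}$$

Almost surely on the event in (a), Robbins–Siegmund shows that $\Phi_t$ is bounded and $\sum\eta_ta_t^2<\infty$. The last bound in (6) then gives

$$\|w_{t+1}-w_t\|\le\eta_t\big(2+\|g_t\|^2+\|h_t\|^2\big)\le K\eta_t+s_t,\tag{10}$$

with a finite random $K$ and summable $s_t$. Since $\nabla\Phi$ is Lipschitz, Lemma 3 gives $a_t\to0$. Parts 1 and 2 of Lemma 2 now give asymptotic stationarity with $z_t=z(w_t)$.

Apply Lemma 1 at $z_t$ to the zero-regret mixed rule $S_t^*$:

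$$\|\nabla F(z_t)\|-\sqrt{2(1-c^2)LF(z_t)}\le\frac c{1-\epsilon}(a_t+Gb).$$

The left side is a $2L$-Lipschitz function of $z_t$, and $\|z_t-w_t\|\to0$. This proves (2).

Under self-selection, $\hat F\le F_{S_t}$ with equality at $w_t$. Smoothness and (6) give

$$\mathbb E_t\hat F(w_{t+1})\le(1+L^2\eta_t^2)\hat F(w_t)-\eta_t\|\nabla F_{S_t}(w_t)\|^2.$$

Thus $\sum\eta_t\|\nabla F_{S_t}(w_t)\|^2<\infty$ almost surely. Fix a path on which this and (10) hold. If the right side of (3) is finite, let $\beta$ be any larger number. For large $t$,

$$(\|\nabla F(w_t)\|-\beta)_+\le\theta\|\nabla F_{S_t}(w_t)\|.$$

The left side is Lipschitz in $w_t$, so it tends to zero by (10) and Lemma 3. This proves (3).

The argument used only the conditional mean of $g_t$ and the bounds (6). It therefore also covers the averaged update. ∎

### A.3 Proof of Theorem 2

Smoothness of $F$ and (6) give

$$\mathbb E_tF(w_{t+1})\le F(w_t)-\eta\langle\nabla F(w_t),\nabla F_{S_t}(w_t)\rangle+\tfrac12L\eta^2\big(2LF(w_t)+\epsilon G^2\big).$$

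Summing over $t<T$ and using $F\ge0$,

$$\mathbb E\langle\nabla F(w_\tau),\nabla F_{S_\tau}(w_\tau)\rangle\le E:=\frac{\mathbb EF(w_0)}{\eta T}+\frac{L\eta Q}2.$$

Multiply Lemma 1 at $(S_\tau,w_\tau)$ by $\|\nabla F(w_\tau)\|$, take expectations, and apply Cauchy–Schwarz. Let $x=(\mathbb E\|\nabla F(w_\tau)\|^2)^{1/2}$, and let $\Gamma$ be the sum of the first two terms in the claimed bound. We obtain $x^2\le\Gamma x+cE/(1-\epsilon)$. Hence $x\le\Gamma+\sqrt{cE/(1-\epsilon)}$. ∎

### A.4 Proof of Theorem 3

Drop the index $t$, and write $F_{a'}$ for $F_S$ with $S=S_{w^{a'}}$. By the definition of $\rho$,

$$\begin{aligned}\langle\nabla F_{a'}(w^a),w^a-\bar w\rangle&=\frac1M\sum_{l}\langle\nabla F_{a'}(w^a),w^a-w^l\rangle\\&\ge\frac1M\sum_l\Big(F_{a'}(w^a)-F_{a'}(w^l)-\frac\rho2\|w^a-w^l\|^2\Big).\end{aligned}$$

Average over ordered pairs $a\ne a'$, and put $A=\frac1M\sum_a\hat F(w^a)$. The three terms average as follows.

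- $F_{a'}(w^a)$ averages to $A+\bar R$.
- $F_{a'}(w^l)$ averages to $A+\frac{M-1}M\bar R$, because $(a',l)$ is uniform over all pairs and the regret vanishes when $l=a'$.
- $\|w^a-w^l\|^2$ averages to $2D$.

Consequently,

$$\frac1M\sum_a\mathbb E_t\langle g^a+h^a,w^a-\bar w\rangle\ge\frac{\bar R}M+(\lambda-\rho)D.$$

The mean minimizes the sum of squared distances, so $D_{t+1}\le\frac1M\sum_a\|w_{t+1}^a-\bar w_t\|^2$. Expanding the squares proves (4).

Under either condition on $\lambda$, we can choose $K\ge M(L+1)$ with $K(\lambda-\rho)\ge2\lambda^2$. Define

$$\Psi_t=\frac1M\sum_a\Phi(w_t^a)+KD_t.$$

Given the choice of peers, each network follows (1), so (9) applies. Average (9) over peers and networks, using $\frac1M\sum_a\|h_t^a\|^2=\lambda^2D_t$, and add $K$ times (4). By (6), the terms of order $\eta_t^2$ total at most $K'\eta_t^2(\Psi_t+\bar R_t)$ for a deterministic constant $K'$. Hence

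$$\begin{aligned}\mathbb E_t\Psi_{t+1}&\le\Psi_t+2\eta_t\Big(L-\frac KM\Big)\bar R_t+2\eta_t\big(\lambda^2-K(\lambda-\rho)\big)D_t+K'\eta_t^2(\Psi_t+\bar R_t)\\&\le(1+K'\eta_t^2)\Psi_t-(2\eta_t-K'\eta_t^2)\bar R_t-2\eta_t\lambda^2D_t.\end{aligned}$$

For large $t$ we have $K'\eta_t\le1$. Robbins–Siegmund then shows that, almost surely, $\Psi_t$ is bounded and $\sum\eta_t(\bar R_t+\lambda^2D_t)<\infty$. This proves claim 1.

The regret of any one network is at most $M(M-1)\bar R_t$, and $\|h_t^a\|^2\le M\lambda^2D_t$. Theorem 1(a) therefore gives claim 2.

Finally, the last term of (4) is now almost surely summable. If $\lambda>\rho$, Robbins–Siegmund applied to (4) shows that $D_t$ converges and $\sum\eta_tD_t<\infty$. The limit must be zero, which is claim 3. ∎

### A.5 Proof of Theorem 4

With the notation of Lemma 1, every mixed rule satisfies

$$F_S-(1-\epsilon)F=\frac1k\,\mathbb E\Big[\sum_{j\in\mathcal A}f_j-\sum_{i\in\mathcal D}f_i\Big].\tag{11}$$

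Since $\mathbb E|\mathcal A|\le\epsilon k$ and $|\mathcal D|\le\alpha k$, the right side is $(\alpha+\epsilon)L$-smooth. Hence $F_S$ is $m$-strongly convex, and Theorem 3 applies with $\rho=-m<0=\lambda$. It gives $D_t\to0$ and asymptotic stationarity of every network.

Suppose $R(S^*,z)=0$. By (7), $r_j(z)\le r_{\pi(j)}(z)$ for all $j\in\mathcal A'$, almost surely. Each clean sample has $r_i(z)\le L(\delta+\|z-w^*\|)$. Differentiating (11) therefore gives

$$\|\nabla F_{S^*}(z)-(1-\epsilon)\nabla F(z)\|\le(\alpha+\epsilon)L(\delta+\|z-w^*\|)+Gb.$$

Since $\|\nabla F(z)\|\ge\mu\|z-w^*\|$, we obtain

$$m\|z-w^*\|\le\|\nabla F_{S^*}(z)\|+(\alpha+\epsilon)L\delta+Gb.$$

Applying this to $(z_t,S_t^*)$ proves $\limsup_t\|w_t^a-w^*\|\le r$.

For clean $i$, it follows that $\limsup_tr_i(w_t^a)\le L(\delta+r)$. For anomalous $j$, the separation hypothesis gives $\liminf_tr_j(w_t^a)\ge r_j(w^*)-Lr>L(\delta+r)$. This proves the last claim. ∎

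### A.6 Proofs of Propositions 1–5

Let $H(x)$ equal $0$ for $x\le0$, $x^2/2$ for $0\le x\le1$, and $x-\frac12$ for $x\ge1$. This function is nonnegative, $1$-smooth and $1$-Lipschitz. Put $s=\epsilon n$.

*Proposition 1.* Here $\gamma=s/N<1/2$. Put $p=\gamma/(1-\gamma)<1$. Take $s$ anomalies $H(2-w)$ with the smallest indices, $s$ clean losses $w^2/2$, and $N-s$ clean losses $(w-1+p)^2/2$.

At $w=1$, the $s$ losses $w^2/2$ are discarded. The retained derivatives sum to $-s+(N-s)p=0$, so the point is fixed. There $F'=2\gamma$ and $2F=\gamma/(1-\gamma)$. Since $1-c^2=4\gamma(1-\gamma)$, we get $(F')^2=2(1-c^2)F$. ∎

*Proposition 2.* Take clean losses $w^2/2$, anomalies $H(3-w)$, and $w_0=1$. With $X_t=|B_t\cap\mathcal O|$, define

$$v_0=1,\qquad v_{t+1}=(1-\eta_t)v_t+\eta_t(X_t-q)_+/k\in[0,1].$$

We show by induction that $w_t\ge v_t$. If $w_t\le2$, at least $(X_t-q)_+$ anomalies are retained and each has derivative $-1$, so $w_{t+1}\ge v_{t+1}$. If $w_t>2$, then $w_{t+1}\ge w_t/2>1\ge v_{t+1}$.

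Next, $\mathbb E_t(v_{t+1}-b)^2\le(1-\eta_t)(v_t-b)^2+\eta_t^2$, so Robbins–Siegmund gives $v_t\to b$ almost surely. The claim follows because $|F'(w_t)|=\sqrt{2F(w_t)}=w_t$. ∎

*Proposition 3.* Write $w=(x,y)$. For $Y$ large enough, there is a smooth $\psi:\mathbb R\to[0,2]$ with $\psi=0$ on $(-\infty,-Y]$, $\psi=2$ on $[Y,\infty)$, and $(\psi')^2+|\psi''|\le1$. Take clean losses $x^2/2$, and $s/2$ copies of each of the anomalies

$$f_\pm(x,y)=H(\psi(\pm y)-x).$$

The assumptions hold with $L=2$ and $G=\sqrt2$. Start the first network in $(0,1)\times(Y,\infty)$ and the second in $(0,1)\times(-\infty,-Y)$.

In the first region, $f_+=\frac32-x>x^2/2>0=f_-$, with $\nabla f_+=(-1,0)$ and $\nabla f_-=0$. The first network thus discards all copies of $f_+$ and $s/2$ clean samples. The second behaves symmetrically and retains all copies of $f_+$. The coordinate $y$ never moves, and for either network the step in $x$ is $-\eta_t$ times

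$$\begin{cases}(1-\frac{3\epsilon}2)x&\text{under self-selection},\\(1-\epsilon)x-\frac\epsilon2&\text{without selection},\\(1-\frac{3\epsilon}2)x-\frac\epsilon2&\text{under the exchange}.\end{cases}$$

Each recursion preserves $(0,1)$ and converges to the stated limit, and $\|\nabla F\|=x$.

Under the exchange, $0<R=\frac\epsilon2f_+\le\frac{3\epsilon}4$, so $\sqrt{2\alpha LR}\le\sqrt3\,\epsilon$. Also $\sqrt{2(1-c^2)LF}\le\sqrt{8\epsilon}\,x\le x/2$. At the limit, $x/2\ge\epsilon/4\ge\sqrt3\,\epsilon/7$, which proves the last claim. ∎

*Proposition 4.* Let $\phi(x)$ equal $4-x^2/2$ for $|x|\le2$ and $(4-|x|)_+^2/2$ otherwise. It is nonnegative, $1$-smooth and Lipschitz. Take $n=k=2$ and $q=1$. Put $p=1-\lambda/\rho\in(0,1]$ and

$$f_1(w)=2\rho\,\phi(w+p),\qquad f_2(w)=2\rho\,\phi(w-p).$$

The functions $F_S$ are $f_1/2$ and $f_2/2$, so the curvature parameter is $\rho$.

Place the networks at $1$ and $-1$. The first selects sample 1 and the second selects sample 2. The first therefore receives the gradient $\rho\phi'(1-p)=-\lambda$, which cancels its coupling term $\lambda$. By symmetry, the pair is fixed.

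The regret is positive because $f_2(1)>f_1(1)$. Near $1$, the only zero-regret rule selects sample 1, and its derivative at $1$ is $-\rho(1+p)\ne0$. So the first network is not asymptotically stationary, and by symmetry neither is the second. ∎

*Proposition 5.* Take $n=k=2$, $q=1$, no anomalies, and the losses $(w\mp1)^2/2$. Then $\hat F(w)=(|w|-1)^2/4$ has a strict local maximum at $0$.

Start the networks at $u_0$ and $-u_0$. While $u_t\ne0$, they remain opposite and

$$u_{t+1}=u_t-\tfrac{\eta_t}2(u_t+\operatorname{sign}u_t).$$

Each step is at most two-to-one, so only countably many $u_0$ ever reach $0$ exactly. For all other $u_0$, we have $|u_{t+1}|\le\max\{|u_t|-\eta_t/2,\ \eta_t/2\}$ for every $t$. Since $\eta_t\to0$ and $\sum\eta_t=\infty$, it follows that $u_t\to0$. ∎
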